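\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{H}
\DeclareMathOperator{\dist}{dist}

\title{Generalized incompressible flows, vanishing noise and averages of translates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Benamou, Carlier and Nenna that the time-discrete Bredinger problem $\Gamma$-converges to the time-discrete Brenier problem as the noise vanishes. A plan is approximated by the average of its small translates. This average is bounded by a multiple of the average of all its translates, which is a product measure, and the entropy estimate follows by taking logarithms. The same argument applies to the entropic regularization of the quadratic cost on domains with boundary.
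\end{abstract}

\medskip

\textbf{MS Classification:} 76M30, 49J45, 49Q22.

\section{Introduction}\label{sec-intro}

The velocity $u$ and the pressure $p$ of an ideal fluid filling the flat torus $\T^d:=\R^d/2\pi\Z^d$ satisfy Euler's equations
\[
\partial_t u+(u\cdot\nabla)u+\nabla p=0,\qquad \operatorname{div}u=0.
\]
Arnold \cite{Arn} interpreted their solutions as geodesics in the group of volume-preserving diffeomorphisms, and Brenier \cite{Bre} relaxed the search for shortest geodesics into the linear problem
\begin{equation}\label{brenier}
\inf_Q\int\Big(\frac12\int_0^T|\dot\omega(t)|^2\dd t\Big)\dd Q(\omega).
\end{equation}
Here $Q$ is a generalized incompressible flow, that is, a probability measure on paths under which $\omega(t)$ is uniformly distributed at all times. The law $\pi_{0,T}$ of $(\omega(0),\omega(T))$ is prescribed.

Replacing the action in \eqref{brenier} by the entropy relative to a Brownian motion of variance parameter $\eps$ gives the Bredinger problem of Arnaudon, Cruzeiro, L\'eonard and Zambrini \cite{ACLZ}. In classical optimal transport, the corresponding limit $\eps\to0$ was studied by Mikami \cite{Mik} and L\'eonard \cite{Leo}. For incompressible flows, Benamou, Carlier and Nenna \cite[Theorem 4.3]{BCN} proved $\Gamma$-convergence on a fixed time grid when $\pi_{0,T}$ has finite entropy. They first compare the two costs by quoting Gaussian bounds for the heat kernel. They then disintegrate a plan with respect to its endpoints and apply the heat flow to the conditional measures. The entropy of the result is estimated through the chain rule, convexity, and a bound on the entropy of the heat kernel.

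Two other routes are available. Baradat and Monsaingeon \cite{BM} obtained convergence in continuous time, a stronger result which we do not reprove, using Brownian bridges and a Cameron--Martin formula. In discrete time, one may also treat the pair of endpoints as a single variable and discretize space. This can be done by the block approximation of Carlier, Duval, Peyr\'e and Schmitzer \cite{CDPS} (see \cite{Nut}, \cite{NP}, and the sliced variant in \cite{CMS}), or by quantization and data processing as in Eckstein and Nutz \cite{EN}. The comparison of the costs must then be supplied separately.

Our purpose is to prove the theorem of \cite{BCN} by a more elementary argument. If the intermediate positions of an admissible plan are translated, and the translates are averaged over a whole period cell, the outcome is a product measure which does not depend on the plan. The average over a fraction $\delta$ of the cell is therefore at most $1/\delta$ times this product. Taking logarithms bounds its entropy by that of $\pi_{0,T}$ plus $\log(1/\delta)$. This needs no disintegration, chain rule, convexity or partition of space, and the only general property of the entropy which enters the proof is its nonnegativity. The heat kernel appears just once, and the bound we need is read off its defining series.

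The scheme of comparing the costs and then perturbing only the intermediate positions comes from \cite{BCN}. Domination by a product measure is a known feature of block approximations; here it is obtained simply by enlarging a domain of integration. The heat kernel bound is classical, and we include its proof so that the theorem rests on no quoted estimate.

Sections \ref{sec-discr} and \ref{sec-entropy} only set up notation, which is that of \cite{BCN}. The whole proof is in section \ref{sec-conv}. Section \ref{sec-boundary} carries it over to domains with boundary, a case left open in \cite[Remark 4.4]{BCN}.

\section{The time-discrete problem}\label{sec-discr}

Until section \ref{sec-boundary}, the domain is $\D=\T^d$, with the distance
\[
\dist(x,y):=\min_{j\in\Z^d}|x-y+2\pi j|
\]
and the uniform probability measure $\Leb$. Spaces of probability measures carry the weak $*$ topology, defined by bounded continuous test functions.

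Fix $T>0$, an integer $N\ge1$, and $\pi_{0,T}\in\PP(\D^2)$ with both marginals equal to $\Leb$. Points of $\D^{N+1}$ are written $\xx=(x_0,\dots,x_N)$. A plan $\gamma\in\PP(\D^{N+1})$ belongs to $\Gamma_N(\pi_{0,T})$ if, under $\gamma$, each $x_k$ has law $\Leb$ and $(x_0,x_N)$ has law $\pi_{0,T}$. Let $\chi$ be $0$ on this set and $+\infty$ elsewhere. The discrete Brenier problem is the minimization of
\begin{equation}\label{defJ}
J_N(\gamma):=\int c_N\dd\gamma+\chi(\gamma),\qquad
c_N(\xx):=\frac{N}{2T}\sum_{k=0}^{N-1}\dist^2(x_{k+1},x_k).
\end{equation}
Since $\Gamma_N(\pi_{0,T})$ is closed and $c_N$ is bounded and continuous, $J_N$ is lower semicontinuous.

\section{Entropic regularizations}\label{sec-entropy}

For probability measures $q$ and $r$, the relative entropy $\KL(q|r)\in[0,+\infty]$ equals $\int\log\frac{\mathrm{d}q}{\mathrm{d}r}\dd q$ if $q\ll r$, and $+\infty$ otherwise. On $\D^n$ we put $\Ent(\mu):=\KL(\mu|\Leb^{\otimes n})$, and we use the same letter for a measure and for its density with respect to $\Leb^{\otimes n}$. The hypothesis on the data is
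\begin{equation}\label{finite}
\Ent(\pi_{0,T})<+\infty .
\end{equation}
As $s\log s$ is bounded below, it says that $\pi_{0,T}$ has a density whose logarithm is $\pi_{0,T}$-integrable.

The first regularization of \eqref{defJ} is
\begin{equation}\label{defI}
I_{N,\eps}(\gamma):=J_N(\gamma)+\eps\Ent(\gamma).
\end{equation}
The second one involves the heat kernel of $\T^d$ relative to $\Leb$,
\begin{equation}\label{heat}
g_t(x):=\Big(\frac{2\pi}{t}\Big)^{d/2}\sum_{j\in\Z^d}\exp\Big(-\frac{|x+2\pi j|^2}{2t}\Big).
\end{equation}
For each $t>0$ the series converges uniformly on $[-\pi,\pi]^d$, so $g_t$ is a positive continuous function. Brownian motion with variance parameter $\eps$ and initial law $\Leb$, observed at the times $kT/N$, has density
\[
\theta_{N,\eps}(\xx):=\prod_{k=0}^{N-1}g_{\eps T/N}(x_{k+1}-x_k).
\]
With $c_{N,\eps}:=-\eps\log\theta_{N,\eps}$, the discrete Bredinger problem is the minimization of
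\begin{equation}\label{defJeps}
J_{N,\eps}(\gamma):=\eps\KL(\gamma|\theta_{N,\eps})+\chi(\gamma)
=\int c_{N,\eps}\dd\gamma+\eps\Ent(\gamma)+\chi(\gamma).
\end{equation}

\section{Vanishing noise in the periodic case}\label{sec-conv}

\subsection{Comparison of the costs}

\begin{lem}\label{lem-cost}
For $0<\eps\le N/T$ we have $0\le c_N-c_{N,\eps}\le r_\eps$, where the constants $r_\eps$ are $O(\eps|\log\eps|)$ as $\eps\to0^+$.
\end{lem}

\begin{proof}
Factoring the largest term out of \eqref{heat} gives
\[
S_t(x):=t^{d/2}e^{\frac{\dist^2(x,0)}{2t}}g_t(x)
=(2\pi)^{d/2}\sum_{j\in\Z^d}\exp\Big(-\frac{|x+2\pi j|^2-\dist^2(x,0)}{2t}\Big).
\]
By the definition of $\dist$, the numerators on the right are nonnegative and one of them is zero. Hence $S_t\ge1$ and $S_t$ is nondecreasing in $t$. For $t:=\eps T/N\le1$ we thus have $1\le S_t\le\max_{\T^d}S_1<+\infty$, and the lemma follows from
\[
c_N(\xx)-c_{N,\eps}(\xx)=\eps\sum_{k=0}^{N-1}\log\big(t^{-d/2}S_t(x_{k+1}-x_k)\big).\qedhere
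\]
\end{proof}

\subsection{The convergence theorem}

The following statement is Theorem 4.3 of \cite{BCN}, together with its variant for $I_{N,\eps}$ noted there in Remark 4.4.

\begin{thm}\label{main}
Under \eqref{finite}, both $J_{N,\eps}$ and $I_{N,\eps}$ have $\Gamma$-limit $J_N$ as $\eps\to0^+$, in $\PP((\T^d)^{N+1})$ with its weak $*$ topology.
\end{thm}

\begin{proof}
Let $0<\eps\le\min(1,N/T)$. Lemma \ref{lem-cost} and $\Ent\ge0$ give
\begin{equation}\label{sandwich}
J_N-r_\eps\le J_{N,\eps}\le I_{N,\eps}.
\end{equation}
Since $J_N$ is lower semicontinuous, the $\Gamma$-liminf inequality holds for both families. It remains to find, for $\gamma\in\Gamma_N(\pi_{0,T})$, plans $\gamma_\eps\to\gamma$ with $\limsup I_{N,\eps}(\gamma_\eps)\le J_N(\gamma)$. If $N=1$ then $\gamma=\pi_{0,T}$ and $\gamma_\eps:=\gamma$ will do, so let $N\ge2$.

Put $m:=d(N-1)$. For $z=(z_1,\dots,z_{N-1})\in\R^m$, let
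\[
\tau_z(\xx):=(x_0,\,x_1+z_1,\dots,x_{N-1}+z_{N-1},\,x_N),
\]
and define
\begin{equation}\label{average}
\gamma_\eps:=\frac{1}{(2\pi\eps)^m}\int_{[0,2\pi\eps]^m}(\tau_z)_\#\gamma\dd z .
\end{equation}
Translations preserve $\Leb$ and $\tau_z$ fixes $(x_0,x_N)$, so $\gamma_\eps\in\Gamma_N(\pi_{0,T})$. No point is moved by more than $2\pi\sqrt m\,\eps$, so $\gamma_\eps\to\gamma$.

Now enlarge the cube in \eqref{average} to $[0,2\pi]^m$. For Borel $\varphi\ge0$, Fubini's theorem gives
\begin{equation}\label{domination}
\begin{split}
\eps^m\int\varphi\dd\gamma_\eps
&\le\int\Big(\frac1{(2\pi)^m}\int_{[0,2\pi]^m}\varphi(\tau_z(\xx))\dd z\Big)\dd\gamma(\xx)\\
&=\int\varphi(\xx)\,\pi_{0,T}(x_0,x_N)\dd\Leb^{\otimes(N+1)}(\xx).
\end{split}
\end{equation}
Indeed, the bracket is the mean of $\varphi(x_0,\cdot,x_N)$ with respect to $\Leb^{\otimes(N-1)}$, and $(x_0,x_N)$ has law $\pi_{0,T}$ under $\gamma$. In other words, $\gamma_\eps$ has a density, and
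\[
\gamma_\eps(\xx)\le\eps^{-m}\,\pi_{0,T}(x_0,x_N)\quad\text{almost everywhere}.
\]
Take logarithms and integrate against $\gamma_\eps$, under which $(x_0,x_N)$ still has law $\pi_{0,T}$:
\begin{equation}\label{entropy}
\Ent(\gamma_\eps)\le m|\log\eps|+\Ent(\pi_{0,T}).
\end{equation}
Thus $\eps\Ent(\gamma_\eps)\to0$. Since $c_N$ is continuous, $I_{N,\eps}(\gamma_\eps)\to J_N(\gamma)$.
\end{proof}

\begin{rem}
The cost $c_N$ is Lipschitz, so $\int c_N\dd\gamma_\eps\le\int c_N\dd\gamma+O(\eps)$ uniformly in $\gamma$. Together with \eqref{sandwich} and \eqref{entropy}, this gives
\[
|\inf J_{N,\eps}-\inf J_N|=O(\eps|\log\eps|).
\]
This order is familiar from entropic multi-marginal transport, see \cite{EN}, \cite{NP}.
\end{rem}

\section{Domains with boundary}\label{sec-boundary}

Let now $\D\subset\R^d$ be a bounded Borel set of positive measure, for instance a bounded convex domain. Let $\dist$ be the Euclidean distance and $\Leb$ the uniform probability measure on $\D$, and define $J_N$ and $I_{N,\eps}$ by \eqref{defJ} and \eqref{defI}. The next result can also be reached by block approximation. Our point is that the proof above already covers it, because \eqref{domination} uses no regularity of the maps $\tau_z$.

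We use the isomorphism theorem for measures \cite[Theorem 17.41]{Kec}: between any two standard Borel spaces equipped with atomless probability measures, there is a measure-preserving Borel bijection with Borel inverse.

\begin{prop}
Under \eqref{finite}, $I_{N,\eps}$ has $\Gamma$-limit $J_N$ as $\eps\to0^+$, in $\PP(\D^{N+1})$ with its weak $*$ topology.
\end{prop}

\begin{proof}
The $\Gamma$-liminf inequality follows from $I_{N,\eps}\ge J_N$, and the case $N=1$ is again immediate. For $N\ge2$, let $F:\T^d\to\D$ be an isomorphism for the uniform probability measures, and set
\[
x\oplus v:=F(F^{-1}(x)+v),\qquad x\in\D,\ v\in\R^d.
\]
Given $\gamma\in\Gamma_N(\pi_{0,T})$ and $\eps\le1$, define $\gamma_\eps$ by \eqref{average}, with $\oplus$ in place of $+$ in $\tau_z$.

For each $v$, the map $x\mapsto x\oplus v$ preserves $\Leb$, so $\gamma_\eps\in\Gamma_N(\pi_{0,T})$. For each $x$, the map $v\mapsto x\oplus v$ sends the uniform law on $[0,2\pi]^d$ to $\Leb$, so \eqref{domination} and \eqref{entropy} hold unchanged. Finally, each $x_k$ has law $\Leb$ under $\gamma$, so every $1$-Lipschitz function $\varphi$ on $\D^{N+1}$ satisfies
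\[
\Big|\int\varphi\dd\gamma_\eps-\int\varphi\dd\gamma\Big|
\le(N-1)\sup_{v\in[0,2\pi\eps]^d}\|F(\cdot+v)-F\|_{L^1(\T^d)}.
\]
The right-hand side tends to $0$ by continuity of translations in $L^1$. Hence $\gamma_\eps\to\gamma$, and $I_{N,\eps}(\gamma_\eps)\to J_N(\gamma)$ as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACLZ} M. Arnaudon, A. B. Cruzeiro, C. L\'eonard and J.-C. Zambrini, An entropic interpolation problem for incompressible viscid fluids, arXiv:1704.02126.

\bibitem{Arn} V. Arnold, Sur la g\'eom\'etrie diff\'erentielle des groupes de Lie de dimension infinie et ses applications \`a l'hydrodynamique des fluides parfaits, \emph{Ann. Inst. Fourier} 16 (1966), 319--361.

\bibitem{BM} A. Baradat and L. Monsaingeon, Small noise limit and convexity for generalized incompressible flows, Schr\"odinger problems, and optimal transport, \emph{Arch. Ration. Mech. Anal.} 235 (2020), 1357--1403; arXiv:1810.12036.

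\bibitem{BCN} J.-D. Benamou, G. Carlier and L. Nenna, Generalized incompressible flows, multi-marginal transport and Sinkhorn algorithm, \emph{Numer. Math.} 142 (2019), 33--54. Statement numbers refer to arXiv:1710.08234.

\bibitem{Bre} Y. Brenier, The least action principle and the related concept of generalized flows for incompressible perfect fluids, \emph{J. Amer. Math. Soc.} 2 (1989), 225--255.

\bibitem{CDPS} G. Carlier, V. Duval, G. Peyr\'e and B. Schmitzer, Convergence of entropic schemes for optimal transport and gradient flows, \emph{SIAM J. Math. Anal.} 49 (2017), 1385--1418; arXiv:1512.02783.

\bibitem{CMS} G. Carlier, H. Malamut and M. Sylvestre, Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization, arXiv:2511.16211.

\bibitem{EN} S. Eckstein and M. Nutz, Convergence rates for regularized optimal transport via quantization, arXiv:2208.14391.

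\bibitem{Kec} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Graduate Texts in Mathematics 156, Springer, 1995.

\bibitem{Leo} C. L\'eonard, From the Schr\"odinger problem to the Monge--Kantorovich problem, \emph{J. Funct. Anal.} 262 (2012), 1879--1920.

\bibitem{Mik} T. Mikami, Monge's problem with a quadratic cost by the zero-noise limit of $h$-path processes, \emph{Probab. Theory Related Fields} 129 (2004), 245--260.

\bibitem{NP} L. Nenna and P. Pegon, Convergence rate of entropy-regularized multi-marginal optimal transport costs, arXiv:2307.03023.

\bibitem{Nut} M. Nutz, \emph{Introduction to Entropic Optimal Transport}, lecture notes, Columbia University, 2022.

\end{thebibliography}

\end{document}
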